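\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A short route to exact deflation and accurate singular values\\
of nonnegative bidiagonal products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Xue showed that the singular values of a product of nonnegative
bidiagonal matrices, possibly singular and rectangular, can be computed from
the factors with the zero ones exact and the others to high relative accuracy.
We give a short proof of this result by constructing a different and simpler
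reduction to bidiagonal form. It uses only identities of order two and three,
which remain valid for singular factors, so nothing has to be deflated until a
single bidiagonal matrix is left. Like Huang and Xue, we use the standard
floating-point model, without underflow or overflow, and rely on the standard
solver for one nonsingular bidiagonal matrix. If $r$ is the smallest dimension
of a factor and $S$ is the number of nontrivial element pairs, the method takes
$O(rS+r^3)$ arithmetic operations, and the relative errors are $O(rS+r^3)$
times the unit roundoff, provided this quantity is small. These bounds are at
least as good as the earlier ones and do not involve the outer dimensions.
\end{abstract}

\section{Introduction}\label{sec1}

Singular values of long matrix products are needed, for instance, to estimate
Lyapunov exponents, and there are stable algorithms that obtain them from the
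factors \cite{GSV,Stewart}. Guaranteeing correct digits in the smallest ones
requires additional structure. For one bidiagonal matrix such a guarantee was
given by Demmel and Kahan \cite{DK} and by Fernando and Parlett \cite{FP}. Here
we consider a \emph{nonnegative bidiagonal product}
\begin{equation}\label{prod}
A=B_1B_2\cdots B_K\in\R^{n_0\times n_K},
\end{equation}
in which each $B_k\in\R^{n_{k-1}\times n_k}$ is lower or upper bidiagonal with
nonnegative entries. No assumption is made on ranks or dimensions. We write
$r=\min_{0\le k\le K}n_k$, and $S$ for the number of nontrivial element pairs in
the factors, as defined at the end of this section.

Such products are the natural way to store totally nonnegative matrices. Koev
used them to compute accurate singular values in the full-rank case
\cite{K05,K07}, and accurate eigenvalues in the singular case \cite{K19}.
Explicit factorizations of arbitrary rank are known for matrices of Vandermonde
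type \cite{Delgado}. The singular value decomposition (SVD) for arbitrary rank
was treated by Huang and Xue. By their main result \cite[Theorem~1]{HX}, the
zero singular values of \eqref{prod} can be deflated exactly, and the others
computed with relative error $O(C\mu)$, in $O(C)$ operations. Here $\mu$ is the
unit roundoff and
\[
C=rS+\max\{n_0^2r,\;n_K^2r\}.
\]

Most of their proof is the construction of the algorithm. That algorithm
inverts bidiagonal factors, so it must find and remove zero rows and columns
before each elimination. This calls for a representation of rank-deficient
products, rules for updating and downdating it, three passing-through
procedures with eight cases in all, an algorithm for extracting submatrices,
and a four-stage periodic deflation on two coupled representations.

We prove the result with a different reduction, which has the same input and
the same kind of output and needs none of this apparatus. The idea is to take
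as elementary factors \emph{all} nonnegative triangular $2\times2$ blocks,
singular or not. These can be reordered by the same rules as nonsingular ones,
and no factor is ever inverted. The reduction has three parts.
\begin{itemize}
\item An implicit QR factorization, applied once on each side of the smallest
dimension, turns $A$ into a product of upper triangular blocks of order $r$.
\item A chase turns this product into one bidiagonal matrix. In these two parts
the order of the operations does not depend on the values in the blocks.
\item Cutting the bidiagonal matrix at its zero entries leaves pieces of full
rank. This is the only deflation.
\end{itemize}
The outcome is Theorem~\ref{main}, in which $C$ is replaced by $rS+r^3\le C$.

Several ingredients are borrowed. Splitting the product at its smallest
dimension is due to Huang and Xue. Chasing rotations through bidiagonal factors,
and bounding rounding errors one at a time by means of compound matrices, are
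due to Koev \cite{K05}. For nonsingular blocks our identities are the classical
relations of total positivity \cite{FZ,Lusztig}. Identity \eqref{swap} is a
differential qd step \cite{FP}; with its degenerate cases it is one step of
\cite[(10)]{HX}, which builds on \cite{K19}. The way we move blocks resembles
core chasing \cite{AMRVW} and Edelman--Greene insertion \cite{EG}. Everything
we use is proved below, except for textbook linear algebra and the properties
of the final bidiagonal solver, which are stated in Section~\ref{sec4.3}.

Section~\ref{sec2} rewrites \eqref{prod} in terms of blocks, and
Section~\ref{sec3} gives the rules for moving them. Section~\ref{sec4} contains
the reduction and its error analysis. Section~\ref{sec5} works through an
example, and the appendix verifies the identities.

We use the following notation. $I_{n,m}$ is the $n\times m$ matrix with ones on
the main diagonal and zeros elsewhere, and $I_n=I_{n,n}$. Singular values are
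ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The $i$th \emph{element pair} of a
lower bidiagonal matrix consists of its $(i,i)$ and $(i+1,i)$ entries, as far as
they exist; for an upper bidiagonal matrix, transpose. A pair is
\emph{nontrivial} if it differs from the corresponding pair of $I_{n,m}$. As in
\cite{HX}, operation counts refer to floating-point arithmetic.

\section{Bidiagonal product forms}\label{sec2}

For $a,b,c\ge0$ and $1\le i<n$, let $L_i(a,b,c)$ and $U_i(a,b,c)$ be the
matrices that agree with $I_n$ except in rows and columns $i,i+1$, where they
equal
\[
\begin{bmatrix}a&0\\ b&c\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}a&b\\ 0&c\end{bmatrix},
\]
respectively. We call them lower and upper \emph{blocks} of order $n$ at
\emph{position} $i$. A block of order one is a nonnegative scalar. A
\emph{word} is a product of blocks, kept in factored form; the empty word is the
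identity. Blocks whose positions differ by at least two commute.

Since blocks may be singular, they can absorb all changes of dimension except
the narrowest one.

\begin{lemma}\label{embed}
Let $A$ be as in \eqref{prod} and let $N=1+\max_k n_k$. One can write down,
without arithmetic, words $X$ and $Y$ of order $N$ with $S$ blocks in total such
that
\[
\diag(A,0)=X\,I_{N,r}I_{r,N}\,Y .
\]
\end{lemma}

\begin{proof}
Let $\tilde B_k$ be $I_N$ with its leading $n_{k-1}\times n_k$ submatrix
overwritten by $B_k$, and put $P_n=I_{N,n}I_{n,N}$. Then
\[
\diag(A,0)=P_{n_0}\tilde B_1P_{n_1}\cdots\tilde B_KP_{n_K}.
\]
A lower bidiagonal $\tilde B_k$ is the product of the blocks $L_i(a_i,b_i,1)$
over its nontrivial pairs $\{a_i,b_i\}$, in increasing order of $i$. The upper
case follows by transposition. This gives $S$ blocks.

Keep one factor $P_r$. Every other $P_{n_k}$ is a product of matrices
$Z_j=I_N-e_je_j^T$ with $j>r$. Slide each $Z_j$ towards the kept factor. It
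commutes with diagonal matrices and with blocks at positions other than $j-1$
and $j$. If it meets a block at one of these two positions, it is absorbed by
setting a row or column of that block to zero, and the result is again a block.
Otherwise it reaches $P_r$ and disappears, since $Z_jP_r=P_rZ_j=P_r$.
\end{proof}

\section{The passing method for triangular blocks}\label{sec3}

We call the following identities and their transposes \emph{moves}. They hold
for all nonnegative parameters, as is checked in Appendix~\ref{app}.
\begin{itemize}
\item \emph{Merge.}
\begin{equation}\label{merge}
L_i(a,b,c)\,L_i(d,e,f)=L_i(ad,\;bd+ce,\;cf).
\end{equation}
\item \emph{Swap.}
\begin{align}
U_i(a,b,c)\,L_{i+1}(d,e,f)&=L_{i+1}(cd,e,f)\,U_i(a,bd,1),\label{swapa}\\
U_{i+1}(a,b,c)\,L_i(d,e,f)&=L_i(d,ae,1)\,U_{i+1}(af,b,c),\label{swapb}\\
U_i(a,b,c)\,L_i(d,e,f)&=L_i(p,q,1)\,U_i(x,y,z),\label{swap}
\end{align}
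where, with $w=ad+be$,
\[
(p,q,x,y,z)=\begin{cases}
(1,\;ce/w,\;w,\;bf,\;acdf/w)&\text{if } w>0,\\
(0,\;ce,\;1,\;0,\;cf)&\text{if } w=0,\ b=0,\\
(1,\;0,\;0,\;bf,\;cf)&\text{if } w=0,\ b>0.
\end{cases}
\]
\item \emph{Braid.} If $(p,q,x,y,z)$ is the result of \eqref{swap} for
$U_i(b,cd,e)\,L_i(g,h,k)$, then
\begin{equation}\label{braid}
L_i(a,b,c)\,L_{i+1}(d,e,f)\,L_i(g,h,k)
=L_{i+1}(p,q,1)\,L_i(ag,x,1)\,L_{i+1}(y,z,f).
\end{equation}
\item \emph{Rotation.} If $\rho=\sqrt{a^2+b^2}>0$, there is a plane rotation $G$
such that
\begin{equation}\label{rot}
L_i(a,b,c)=G\,U_i(\rho,\;bc/\rho,\;ac/\rho).
\end{equation}
If $\rho=0$, we use $L_i(0,0,c)=U_i(0,0,c)$. We apply this move only at the left
end of a product, and its transpose only at the right end, and we drop the
orthogonal factor.
\end{itemize}

To count operations and rounding errors together, we make a definition. A
\emph{step} is a rule that replaces one nonnegative bidiagonal product by
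another, such that
\begin{itemize}
\item[(i)] in exact arithmetic the nonzero singular values are preserved;
\item[(ii)] each entry of the new factors is $0$, $1$, a copy of an old entry, or
is \emph{computed} from old entries by an expression with at most eight
operations $+,\times,/,\sqrt{\ }$. The choice of formula may depend on whether
such expressions vanish.
\end{itemize}
A product \emph{reduces} to another \emph{at cost $M$} if a sequence of steps,
computing at most $M$ entries in all, leads from the first to the second.

Every move is a step of cost at most nine; the longest expression is
$z=begk/(bg+cdh)$ in \eqref{braid}. Commuting distant blocks, transposing the
whole product, and the rewriting in Lemma~\ref{embed} are steps of cost zero.

A lower (upper) \emph{run} is a word of lower (upper) blocks whose positions
strictly decrease from left to right. It may be empty. However long a run is, a
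block passes through it at bounded cost.

\begin{lemma}\label{pass}
Let $F$ be a run and $E$ a block at position $i$.
\begin{itemize}
\item[(a)] If $E$ is upper and $F$ is lower, at most three moves give $EF=F'E'$.
If $E$ is lower and $F$ is upper, at most three moves give $FE=E'F'$. In both
cases $E'$ and $F'$ have the same types and positions as $E$ and $F$.
\item[(b)] If $E$ and $F$ have the same type, at most one move gives $EF=F'$ or
$EF=F'E'$. Here $F'$ is a run and $E'$ is a block at position $i+1$, both of that
type. The only position that can occur in $F'$ but not in $F$ is $i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Swap $E$ with the blocks at positions $i+1,i,i-1$, and commute it with the
others.

(b) Write $F=F^+E_{i+1}E_iF^-$, where $F^+$ has positions above $i+1$, $F^-$ has
positions below $i$, and the blocks $E_{i+1}$ and $E_i$, at positions $i+1$ and
$i$, may be absent. Then $EF=F^+(EE_{i+1}E_i)F^-$. If $E_{i+1}$ is absent, this is
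a run after at most one merge. Suppose $E_{i+1}$ is present. If $E_i$ is absent,
the bracket has positions $(i,i+1)$. If $E_i$ is present, a braid move gives it
positions $(i+1,i,i+1)$. In either case its last block commutes with $F^-$ and
becomes $E'$.
\end{proof}

To \emph{insert} a block at position $i$ into a product $F_1\cdots F_r$ of runs of
its own type, we apply Lemma~\ref{pass}(b) to $F_1,F_2,\ldots$ in turn, for as
long as a block comes out. This costs $O(r)$, and
\begin{equation}\label{ins}
\begin{gathered}
\text{the only position that $F_k$ can gain is $i+k-1$;}\\
\text{a block that comes out of $F_r$ has position $i+r>r$.}
\end{gathered}
\end{equation}

\section{The deflation method for zero singular values}\label{sec4}

We first treat upper words, then bring a general product to that case, and
finally deflate. Blocks that happen to equal the identity are kept. Thus in
Sections~\ref{sec4.1} and~\ref{sec4.2} the sequence of moves depends only on
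types and positions, and the cost bounds hold in floating-point arithmetic too.

\subsection{The reduction for an upper word}\label{sec4.1}

\begin{lemma}\label{bidiag}
A word $R$ of $s$ upper blocks of order $r$ reduces, at cost $O(rs+r^3)$, to a
single upper bidiagonal matrix of order $r$.
\end{lemma}

\begin{proof}
If $r=1$, multiply the scalars one at a time. Otherwise append $r$ empty upper
runs to $R$ and insert the blocks of $R$ into them, from the last to the first.
No position exceeds $r-1$, so by \eqref{ins} nothing comes out. Thus
$R=F_1\cdots F_r$ at cost $O(rs)$.

Call the pair $(i,k)$ the \emph{place} of a block at position $i$ in $F_k$, and
call $i-k$ its \emph{level}. While $F_2\cdots F_r$ contains a block, choose one
of lowest level there, the rightmost if there are several. Let its place be
$(i,k)$. It is the last block of $F_k$. Every block in a later run has level at
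least $i-k+1$, hence position at least $i+2$. So the chosen block commutes to the
right end of the word. Rotate it into a lower block, carry it to the left end by
Lemma~\ref{pass}(a), rotate it into an upper block, and insert it.

This round costs $O(r)$. It vacates the place $(i,k)$, and by \eqref{ins} any
vacant place that it fills has level $i-1>i-k$. Hence the levels chosen never
decrease, and a chosen place is never filled again. After at most $r^2$ rounds
only $F_1$ is left.

Filling the gaps with identities, write
$F_1=U_{r-1}(a_{r-1},b_{r-1},c_{r-1})\cdots U_1(a_1,b_1,c_1)$. This matrix is upper
bidiagonal, with superdiagonal entries $b_i$ and diagonal entries $a_ic_{i-1}$,
where $c_0=a_r=1$. Forming it is a step of cost $r$.
\end{proof}

\subsection{The reduction for a general product}\label{sec4.2}

The next lemma is an implicit QR factorization of $XI_{N,r}$.

\begin{lemma}\label{qr}
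Let $X$ be a word of $s$ blocks of order $N>r$, and let $W$ be a nonnegative
bidiagonal product with $r$ rows. Then $XI_{N,r}W$ reduces, at cost $O(rs)$, to
$RW$, where $R$ is a word of at most $s$ upper blocks of order $r$.
\end{lemma}

\begin{proof}
We maintain a product
\[
X'\,F_1\cdots F_r\,R'\,I_{N,r}W,
\]
where the $F_k$ are lower runs and $R'$ is a word of upper blocks. Initially
$X'=X$ and the other words are empty. No move increases the number of blocks.

While $X'$ is nonempty, take its last block. If it is upper, carry it through
the runs by Lemma~\ref{pass}(a) and join it to $R'$. If it is lower, insert it.
By \eqref{ins}, a block that comes out of $F_r$ acts only on rows of $R'I_{N,r}$
below the $r$th. These rows are zero because $R'$ is upper triangular, so we
delete that block.

Once $X'$ is empty, repeatedly rotate the leftmost lower block into an upper
block, carry it through the runs, and join it to $R'$, until the runs are empty.
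In the two stages together at most $2s$ blocks are handled, each at cost $O(r)$.

Finally, $R'I_{N,r}=I_{N,r}R$, where $R$ is the product of the leading $r\times r$
submatrices of the blocks of $R'$. For $U_i(a,b,c)$ this submatrix is
$U_i(a,b,c)$ if $i<r$, the diagonal block $\diag(I_{r-1},a)$ if $i=r$, and $I_r$
if $i>r$. The factor $I_{N,r}$ now stands at the left end and has orthonormal
columns, so we drop it.
\end{proof}

\begin{proposition}\label{reduce}
The product \eqref{prod} reduces, at cost $O(rS+r^3)$, to a single upper
bidiagonal matrix of order $r$.
\end{proposition}

\begin{proof}
By Lemma~\ref{embed} and a transposition, $A$ reduces to
$Y^TI_{N,r}\,(I_{r,N}X^T)$. By Lemma~\ref{qr} this reduces to $RI_{r,N}X^T$, whose
transpose is
\[
XI_{N,r}R^T=X\diag(R^T,I_{N-r})\,I_{N,r}.
\]
Here $X\diag(R^T,I_{N-r})$ is a word of at most $S$ blocks. Apply Lemma~\ref{qr}
again, with $W=I_r$, and then Lemma~\ref{bidiag}.
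\end{proof}

\subsection{The overall SVD algorithm}\label{sec4.3}

It remains to deflate one nonnegative upper bidiagonal matrix $B=(b_{ij})$ of
order $r$. List its columns and rows alternately: column~1, row~1, column~2,
row~2, and so on. Consecutive members of the list meet in the entries
$b_{11},b_{12},b_{22},\ldots,b_{rr}$. Cut the list wherever this entry is zero. A
segment with one member is a zero row or column. Every longer segment defines a
bidiagonal submatrix $H_j$, upper or lower and possibly rectangular, whose two
diagonals are positive. We call the $H_j$ the \emph{pieces} of $B$.

Up to permutations of rows and columns, $B=\diag(H_1,\ldots,H_m,0)$. Each $H_j$ is
triangular with positive main diagonal, so its rank is its smaller dimension
$r_j$. It has at most $r_j$ nontrivial pairs, and
\begin{equation}\label{rk}
r_1+\cdots+r_m=\rank B\le r .
\end{equation}

\begin{algorithm}[ht]
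\caption{Singular values of the product \eqref{prod}.}\label{alg}
{\bf Input:} the dimensions and nontrivial element pairs of $B_1,\ldots,B_K$.\\
{\bf Output:} a nonsingular bidiagonal matrix $\bar B$ and the singular values of $A$.
\begin{algorithmic}[1]
\State Reduce $A$ to a bidiagonal matrix $B$ of order $r$ by
Proposition~\ref{reduce}.
\State Cut $B$ into its pieces $H_1,\ldots,H_m$, and put $\bar r=r_1+\cdots+r_m$.
\State Reduce each $H_j$ to $\bar B_j$ of order $r_j$ by Proposition~\ref{reduce}
with $K=1$. Put $\bar B=\diag(\bar B_1,\ldots,\bar B_m)$.
\State Return the singular values of $\bar B$, computed by {\tt DLASQ1}, and
$\min\{n_0,n_K\}-\bar r$ zeros.
\end{algorithmic}
\end{algorithm}

In exact arithmetic the dropped factors combine to give
$\diag(A,0)=G\bar BV^T$, where $G$ and $V$ have orthonormal columns. As $\bar B$
is nonsingular, $G$ vanishes below row $n_0$ and $V$ below row $n_K$. So this is an
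orthogonal deflation of $A$ itself, as in \cite{HX}.

The error analysis rests on the same two premises as that of \cite{HX}.
\begin{itemize}
\item[(F)] The entries of the $B_k$ are floating-point numbers. Each operation
$+,\times,/,\sqrt{\ }$ returns its exact result times $1+\delta$, with
$|\delta|\le\mu<1$. In particular, there is no underflow or overflow.
\item[(D)] For a nonsingular bidiagonal matrix of order $n$, the LAPACK routine
{\tt DLASQ1} returns every singular value with relative error $O(n^2\mu)$ in
$O(n^2)$ operations \cite{FP,PM}. As is customary, this reckons with $O(n)$
iterations. It is used only for line~4.
\end{itemize}

\begin{lemma}\label{round}
Suppose a reduction of cost $M$, carried out under {\rm(F)}, turns a nonnegative
bidiagonal product $A$ into $\hat A$. Then $\rank\hat A=\rank A$ and
\[
(1-\mu)^{8M}\le\frac{\sigma_k(\hat A)}{\sigma_k(A)}\le(1-\mu)^{-8M},
\qquad 1\le k\le\rank A .
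\]
\end{lemma}

\begin{proof}
First let $\tilde A$ arise from $A$ by multiplying one entry of one factor by
$t\ge1$. In a bidiagonal matrix no nonzero entry lies strictly below and strictly
to the left of another. So each of its minors is the product of the diagonal
entries of the corresponding submatrix. Hence every minor of every factor is
nonnegative, and the change multiplies it by $1$ or by $t$. Let $A^{(k)}$ be the
matrix of $k\times k$ minors of $A$. By the Cauchy--Binet formula,
\[
0\le A^{(k)}\le\tilde A^{(k)}\le tA^{(k)}\qquad\text{entrywise}.
\]
The spectral norm is monotone on nonnegative matrices, and
$\|A^{(k)}\|_2=\sigma_1\cdots\sigma_k$. Therefore
\[
\sigma_1\cdots\sigma_k\le\tilde\sigma_1\cdots\tilde\sigma_k
\le t\,\sigma_1\cdots\sigma_k\qquad\text{for all }k .
\]
So the ranks agree. Dividing the inequalities for $k$ and $k-1$ gives
$t^{-1}\le\tilde\sigma_k/\sigma_k\le t$ for $k\le\rank A$. A multiplier $0<t<1$ is
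handled by exchanging $A$ and $\tilde A$.

Now consider one step, applied to the factors currently stored. By induction on
$j$, an expression with $j$ operations $+,\times,/,\sqrt{\ }$ on nonnegative data
evaluates to its exact value times a factor between $(1-\mu)^j$ and
$(1-\mu)^{-j}$. In particular, tests for zero are decided correctly. So the
floating-point step is the exact step, which preserves the nonzero singular
values, followed by multiplication of each computed entry by a factor between
$(1-\mu)^8$ and $(1-\mu)^{-8}$. Apply the first paragraph once for each computed
entry.
\end{proof}

\begin{theorem}\label{main}
Let $A$ be a product \eqref{prod} of arbitrary rank with $S$ nontrivial element
pairs, let $r=\min_k n_k$, and put $C_0=rS+r^3$. Assume {\rm(F)} and {\rm(D)}. Then
Algorithm~\ref{alg} takes $O(C_0)$ arithmetic operations and finds
$\bar r=\rank A$, so the zero singular values are deflated exactly. There is an
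absolute constant $\kappa$ such that, if $\kappa C_0\mu<1$, the remaining computed
singular values satisfy
\[
\hat\sigma_i=(1+\eta_i)\,\sigma_i(A),\qquad
|\eta_i|\le\frac{\kappa C_0\mu}{1-\kappa C_0\mu},\qquad 1\le i\le\rank A .
\]
In particular, the same holds with $C=rS+\max\{n_0^2r,n_K^2r\}$ in place of $C_0$.
\end{theorem}

\begin{proof}
Let $B$, $H_j$ and $\bar B_j$ be the matrices actually computed. By
Proposition~\ref{reduce} and \eqref{rk}, line~1 has cost $O(C_0)$ and line~3 has
cost $O(\sum_jr_j^3)=O(r^3)$. Let $M=O(C_0)$ be the total. These lines take $O(M)$
operations, line~2 takes none, and line~4 takes $O(r^2)$.

By Lemma~\ref{round} and \eqref{rk}, $\bar r=\rank B=\rank A$. By the same lemma
$\rank\bar B_j=\rank H_j=r_j$, so $\bar B$ is nonsingular.

The nonzero singular values of $B$ are those of its pieces taken together, and
uniform bounds on ratios persist when two lists are sorted. So Lemma~\ref{round}
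places $\sigma_i(\bar B)/\sigma_i(A)$ between $(1-\mu)^{8M}$ and $(1-\mu)^{-8M}$.
Line~4 contributes a factor $1+O(r^2\mu)$ by (D). Since
$(1-\mu)^{8M}\ge1-8M\mu$, a large enough absolute constant $\kappa$ gives
\[
1-\kappa C_0\mu\le\frac{\hat\sigma_i}{\sigma_i(A)}\le\frac1{1-\kappa C_0\mu},
\]
which implies the stated bound. Finally, $C_0\le C$ because $r\le n_0$.
\end{proof}

\begin{remark}
Theorem~1 of \cite{HX} is phrased for the algorithm constructed there. We
indicate why Lemma~\ref{round}, up to the constant $8$, also applies to that
algorithm if its exact identities are granted; nothing above depends on this.
The reason is that the running variable of each of its recurrences is an entry,
or the reciprocal of an entry, of an intermediate bidiagonal product. In the
notation and numbering of \cite{HX}, the intermediate products for (10) and (12)
are
\[
\bar L_{1:i-1}U_{i:n}L_{i:n}\bar U_{1:i-1}
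\qquad\text{and}\qquad
U_{i:m}U'_{i:m}\bar U'_{1:i-1}\bar U_{2:i},
\]
with $(\bar y_i,\bar x_i)$ overwritten by $(z_i,1)$ in the first, and
$(\bar y_i,\bar x_i,x_i)$ by $(1,\bar x'_i,z_i)$ in the second. In (9) the running
product is a diagonal factor, and in (16) one takes the factored inverse of the
partly rotated matrix.
\end{remark}

\section{A worked example}\label{sec5}

We report no floating-point experiments. The following exact computation shows
the chase and the deflation on a singular matrix that has no zero row or column.

\begin{example}
Let $r=3$ and
\[
R=U_1(1,1,1)\,U_2(0,1,1)\,U_1(1,1,1)
=\begin{bmatrix}1&1&1\\0&0&1\\0&0&1\end{bmatrix}.
\]
Inserting the three blocks as in Lemma~\ref{bidiag} takes one braid move and
gives $F_1=U_2(0,1,1)\,U_1(1,1,1)$ and $F_2=U_2(1,1,1)$. Put $t=1/\sqrt2$. The
block of $F_2$ is rotated into $L_2(\sqrt2,t,t)$, and two swaps give
\[
L_2(1,1,1)\,U_2(t,t,0)\,U_1(1,\sqrt2,1).
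\]
A rotation and a merge leave $B=U_2(1,1,0)\,U_1(1,\sqrt2,1)$. Its only piece
consists of its first two rows, and line~3 of Algorithm~\ref{alg} turns this
piece into $\bar B$:
\[
B=\begin{bmatrix}1&\sqrt2&0\\0&1&1\\0&0&0\end{bmatrix},\qquad
\bar B=\begin{bmatrix}\sqrt{11/3}&\sqrt{8/33}\\0&\sqrt{12/11}\end{bmatrix}.
\]
Since $\|\bar B\|_F^2=5$ and $\det\bar B=2$, the values returned are $2,1,0$.
These are the singular values of $R$.
\end{example}

\appendix
\section{The proofs of the moves}\label{app}

Only two or three rows and columns are involved, so we take $i=1$. Identity
\eqref{merge} is the product of two triangular matrices of order two. The two
sides of \eqref{swapa}, and the two sides of \eqref{swapb}, are equal to
\[
\begin{bmatrix}a&bd&0\\0&cd&0\\0&e&f\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}d&0&0\\ae&af&b\\0&0&c\end{bmatrix},
\]
respectively. Identity \eqref{swap} reads
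\[
\begin{bmatrix}w&bf\\ce&cf\end{bmatrix}
=\begin{bmatrix}px&py\\qx&qy+z\end{bmatrix}.
\]
If $w>0$, then $qy+z=cf(be+ad)/w=cf$, and the other entries are immediate. The
two remaining cases follow by substitution, since $w=0$ and $b>0$ force $e=0$.
Identity \eqref{braid} reads
\[
\begin{bmatrix}ag&0&0\\bg+cdh&cdk&0\\eh&ek&f\end{bmatrix}
=\begin{bmatrix}ag&0&0\\px&py&0\\qx&qy+z&f\end{bmatrix},
\]
and its lower left $2\times2$ corner is \eqref{swap} for
$U_1(b,cd,e)\,L_1(g,h,k)$. Finally, \eqref{rot} follows from
\[
\frac1\rho\begin{bmatrix}a&b\\-b&a\end{bmatrix}
\begin{bmatrix}a&0\\b&c\end{bmatrix}
=\begin{bmatrix}\rho&bc/\rho\\0&ac/\rho\end{bmatrix}.
\]

\end{document}
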